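\documentclass{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\sreg}{\mathsf{SReg}}
\newcommand{\psreg}{\mathsf{PSReg}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\pcal}{\mathsf{PCal}}
\newcommand{\kcal}{\mathsf{KLCal}}
\newcommand{\pkcal}{\mathsf{PKLCal}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
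\newcommand{\rt}{\mathrm{right}}
\newcommand{\lt}{\mathrm{left}}

\title{The Limits of Simultaneous Swap Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one forecaster of binary outcomes have minimax optimal swap regret for every proper loss? For external regret this is possible up to a logarithmic factor. We show that for swap regret it is impossible. For every forecaster there is a bounded proper loss, with a continuously differentiable univariate form, on which the forecaster exceeds the minimax swap regret by a factor $T^{1/160}$ for infinitely many horizons $T$.

We also show that one forecaster is optimal, up to $T^{o(1)}$, for the standard losses on both sides of this class. It has swap regret $T^{1/2+o(1)}$ for all bounded proper losses, which is optimal whenever the univariate form has a kink. At the same time it has swap regret $T^{\gamma+o(1)}$ for the log loss and for the twice continuously differentiable losses that the log loss dominates, and this is optimal for each nontrivial one. Here $\gamma\in[1/6,\,0.2746]$ is the exponent of a combinatorial game. In particular, KL-Calibration, $\ell_2$-Calibration and their pseudo versions all have the same minimax exponent, and it is smaller than $1/3$. The adversary is oblivious throughout, and the upper bounds are non-constructive.
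\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
In online calibration, a forecaster announces a possibly random probability $p_t$ in each round $t=1,\dots,T$ and then sees a bit $y_t$. Write $n_p$ for the number of rounds with forecast $p$, and $\rho_p$ for the frequency of ones in those rounds. The $\ell_1$-, $\ell_2$- and KL-Calibration errors are
\[
\Cal_1=\sum_p n_p|\rho_p-p|,\qquad \Cal_2=\sum_p n_p(\rho_p-p)^2,\qquad \kcal=\sum_p n_p\,\KL(\rho_p,p).
\]
The \emph{pseudo} errors $\pcal_2$ and $\pkcal$ count round $t$ with the conditional probability $\cP_t(p)$ of forecasting $p$, in place of the indicator $\ind{p_t=p}$.

These errors control the swap regret of a user of the forecasts. For a proper loss $\ell$, let
\[
\sreg^\ell=\sup_{\sigma:[0,1]\to[0,1]}\sum_{t=1}^T\big(\ell(p_t,y_t)-\ell(\sigma(p_t),y_t)\big),
\qquad
V_T(\ell)=\inf_{\text{forecasters}}\ \max_{y\in\{0,1\}^T}\E[\sreg^\ell].
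\]
Thus $V_T(\ell)$ is the best guarantee available to a forecaster that is told the loss. The pseudo swap regret $\psreg^\ell$ is again defined by using $\cP_t$.

\citet{lss25} introduced KL-Calibration in order to serve many losses with one forecaster. They obtained $\E[\kcal]=\tilde\cO(T^{1/3})$. This gives swap regret $\tilde\cO(T^{1/3})$ for the log loss and a broad class of twice differentiable losses, together with $\tilde\cO(T^{2/3})$ for all bounded proper losses. They asked whether the second bound can be lowered to $\sqrt T$. The general question behind their work is the following.
\begin{center}
\emph{Is there one forecaster whose swap regret is close to $V_T(\ell)$ for every proper loss $\ell$?}
\end{center}
For external regret, \citet{flms26} recently gave a positive answer, up to a factor $\cO(\log T)$ in the binary case. We show that the answer for swap regret depends on the smoothness of the loss, and that the dependence is not monotone.
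\begin{center}
\begin{tabular}{lll}
\toprule
Univariate form of $\ell$ & $V_T(\ell)$ & One forecaster within $T^{o(1)}$ for the class?\\
\midrule
has a kink & $T^{1/2+o(1)}$ & yes\\
continuously differentiable & depends on $\ell$ & no: a factor $T^{1/160}$ is unavoidable\\
regular (log, squared, Tsallis, \dots) & $T^{\gamma+o(1)}$ & yes, the same one as in the first row\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Contributions and Technical Overview}
\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:game} we define $\gamma$ through a game on words with distinct letters. It is the repetition-free version of a game that \citet{noarov26} and \citet{zou26} use for $\ell_1$-Calibration.

\item In Section~\ref{sec:lower} we prove a lower bound of $T^{\gamma-o(1)}$ for every regular loss, even for pseudo swap regret. Unlike an absolute error, a squared error can be diluted by using the same forecast many times. Our potential ignores any bias that is small relative to its count. This also shows that the swap regret can be found on a small set of decision thresholds.

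\item In Section~\ref{sec:upper} we give one forecaster with $\E[\kcal]\le T^{\gamma+o(1)}$ and swap regret $T^{1/2+o(1)}$ for all bounded proper losses. It improves both exponents of \citet{lss25} to their optimal values, and answers their question up to $T^{o(1)}$. The difficulty is that the errors are realized ones. Noise typically costs a constant for every forecast value in use, so the known conversion from pseudo to realized error pays for the size of the grid. We instead trade errors of one sign against errors of the other, at the exchange rate set by the game.

\item In Section~\ref{sec:impossible} we prove the impossibility theorem. Every forecaster leaves a large error on some small set of thresholds. A forecaster that is told this set only has to play the game near it, and because $\gamma<1/3$ it does polynomially better.
\end{itemize}
We do not determine the numerical value of $\gamma$. Our upper bounds use the minimax theorem, and we do not claim them against adaptive adversaries.

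\subsection{Related Work}
\paragraph{Simultaneous swap regret minimization} \citet{huwu24} obtain $\tilde\cO(\sqrt T)$ for all bounded proper losses at once. The rate $\tilde\cO(T^{1/3})$ is due to \citet{fosterhart23} for $\Cal_2$, to \citet{fkopst25} for $\pcal_2$, and to \citet{lss25} for $\kcal$ and $\pkcal$. When the swap rule may use hypotheses that depend on a context, the exponent $1/3$ is tight for the squared loss \citep{okoroafor26}. That lower bound does not apply to our context-free problem.

\paragraph{Simultaneous regret minimization} U-Calibration \citep{klst23,lss24} asks for small external regret under all bounded proper losses. The algorithm of \citet{flms26} nearly matches the minimax regret of each individual proper loss. Theorem~\ref{thm:impossible} rules out an analogue for swap regret.

\paragraph{Sign preservation} \citet{qv21} introduced the sign preservation game to bound $\Cal_1$ from below. \citet{ddfgko25} used a variant of it to beat the $T^{2/3}$ rate of \citet{fv98}. \citet{noarov26} and \citet{zou26} then characterized the minimax exponent of $\Cal_1$, and \citet{noarov26} placed it in $(0.58008,200/329]$. Since $\Cal_1^2\le T\cdot\Cal_2$, this gives a lower bound of $T^{0.160}$ for $\Cal_2$.

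Several of our tools come from this line of work. Weighted signs, their geometric-mean dual and the mirror product are due to \citet{noarov26} and \citet{zou26}. Forecasting to one side of the mean and correcting the bias later is an idea of \citet{ddfgko25}. \citet{zou26} also chooses among two sides and a finer scale.

\section{Preliminaries and Background}\label{sec:prelim}
\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $x_-=(-x)_+$. The letter $C$ denotes a constant whose value may change.

\paragraph{Proper Losses} A loss is proper if $p$ minimizes $\E_{y\sim p}[\ell(\cdot,y)]$ for every $p$. Its univariate form $\ell(p)=\E_{y\sim p}[\ell(p,y)]$ is concave. We consider losses for which it is continuous on $[0,1]$, and write $\mu_\ell=-\ell''$ for its curvature measure on $(0,1)$. Let $\cL$ be the class of proper losses with values in $[-1,1]$. For these, the univariate form is $2$-Lipschitz, so $\mu_\ell$ has mass at most $4$.

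A loss in $\cL$ is \emph{kinked} if its univariate form is not differentiable at some point of $(0,1)$. A proper loss is \emph{regular} if $\ell''$ is continuous on $(0,1)$, is not identically zero, and satisfies $\sup_p p(1-p)|\ell''(p)|<\infty$. This growth condition is the one under which \citet{lss25} bound swap regret by $\cO(\kcal)$. The log, squared and spherical losses, and the Tsallis losses of order greater than one, are regular.

\paragraph{Threshold Profile} Forecasts lie in a finite set $\cZ$, which may depend on the forecaster and on $T$. Given distributions $w_1,\dots,w_T$ on $\cZ$, called weights, put
\[
n_p=\sum_t w_t(p),\qquad B_p=\sum_t w_t(p)(y_t-p),\qquad \rho_p=p+B_p/n_p .
\]
We call $B_p$ the \emph{bias} at $p$. The \emph{profile} is $S(\theta)=\sum_pS_p(\theta)$, where $S_p(p)=|B_p|$ and
\[
S_p(\theta)=\Big(\sum_t w_t(p)(y_t-\theta)\Big)_+\ \text{ for }\theta>p,\qquad
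S_p(\theta)=\Big(\sum_t w_t(p)(\theta-y_t)\Big)_+\ \text{ for }\theta<p .
\]
So $S_p(\theta)$ equals $n_p|\rho_p-\theta|$ between $p$ and $\rho_p$ and vanishes elsewhere. The weights $w_t(p)=\ind{p_t=p}$ give realized quantities, and $w_t=\cP_t$ gives pseudo quantities. The next lemma is the usual decomposition into threshold losses \citep{klst23,huwu24}.

\begin{lemma}\label{lem:profile}
If $\mu_\ell$ has no atoms, then $\sreg^\ell\ge\int S\,d\mu_\ell$. If $\cZ\subset(0,1)$, then $\sreg^\ell\le\int S\,d\mu_\ell$. The same holds for $\psreg^\ell$ and the pseudo profile.
\end{lemma}
\begin{proof}
By Proposition 1 of \citet{lss25}, the swap regret is the sum over $p$ of $n_p$ times the Bregman divergence of $-\ell$ between $\rho_p$ and $p$. By Taylor's formula, this divergence is $\int|\rho_p-\theta|\,d\mu_\ell(\theta)$ over the open interval between the two points, plus a nonnegative term from the choice of subgradient at $p$. For $p\in(0,1)$ that term is at most $|\rho_p-p|\,\mu_\ell(\{p\})$.
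\end{proof}

In particular, when $\cZ\subset(0,1)$,
\begin{equation}\label{eq:profile}
\Cal_2=2\int_0^1 S(\theta)\,d\theta,\qquad \kcal=\int_0^1\frac{S(\theta)\,d\theta}{\theta(1-\theta)},\qquad \sup_{\ell\in\cL}\sreg^\ell\le4\sup_\theta S(\theta).
\end{equation}
Each $S_p(\theta)$ is convex and positively homogeneous in the weights. We use two consequences.
\begin{itemize}[leftmargin=*]
\item If the rounds are split into groups, the profile is at most the sum of the profiles of the groups.
\item For a fixed outcome sequence, the \emph{marginal weights} $w_t(p)=\Pr[p_t=p]$ depend only on $y_1,\dots,y_{t-1}$. Their profile is at most the expected realized profile and at most the expected pseudo profile. Their value of $\sum_p|B_p|$ is at most $\E[\Cal_1]$.
\end{itemize}

\paragraph{Problem Setting} As in \citet{lss25}, the adversary is oblivious and the forecaster may know $T$. For a distribution on outcome sequences, let $q_t=\Pr[y_t=1\mid y_1,\dots,y_{t-1}]$. Once $\cZ$ is fixed the game is finite. By the minimax theorem, it is then enough to prove an upper bound for a forecaster that knows the distribution \citep{huwu24,lss25}.

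\begin{lemma}\label{lem:drift}
Let $X=\sum_t w_t(y_t-r_t)$, where $w_t\in[0,1]$ and $r_t$ are determined by the past, and let $d>0$. If $r_t\le q_t-d/2$ whenever $w_t>0$, then $\E[X_-]\le1/d$. If $r_t\ge q_t+d/2$ whenever $w_t>0$, then $\E[X_+]\le 1/d$.
\end{lemma}
\begin{proof}
In the first case, Hoeffding's lemma bounds the conditional mean of $e^{-dw_t(y_t-r_t)}$ by $e^{-d^2w_t/2+d^2w_t^2/8}\le1$. Hence $\Pr[X\le-s]\le e^{-ds}$, and we integrate over $s>0$. The second case is symmetric.
\end{proof}

\section{The Record Game}\label{sec:game}
A \emph{word} over $[n]$ is a sequence $x$ of distinct elements of $[n]$, and $|x|$ is its length. Position $j$ is \emph{low} if all later letters are larger than $x_j$, and \emph{high} if all later letters are smaller. For a random word, let $a_j$ and $b_j$ be the conditional probabilities, given $x_1,\dots,x_j$, that $j$ is low and that $j$ is high. Define
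\[
H(n,k)=\max\ \E\sum_{j\le|x|}\sqrt{a_jb_j},\qquad\qquad
\gamma=\sup_{n\ge2,\ k\ge1}\frac{\log H(n,k)}{\log(n^2k)},
\]
where the maximum is over random words over $[n]$ of length at most $k$.

Since $1\le H(n,k)\le\min(n,k)$, we have $\gamma\le1/3$. The word $(1,2,\dots,K)$ with $K$ uniform on $[n]$ has $a_j=1$ and $b_j\ge1/n$. So $H(n,n)\ge\sqrt n/2$, and $\gamma\ge1/6$.

The first lemma below serves the forecaster and the second serves the adversary. Lemma~\ref{lem:weights} and Lemma~\ref{lem:words}(a) adapt arguments of \citet{noarov26} and \citet{zou26} to distinct letters. Lemma~\ref{lem:words}(b) is a version of the oblivious strategy of \citet{ddfgko25}. The proofs are in Appendix~\ref{app:game}.

\begin{lemma}\label{lem:weights}
For all $n,k\ge1$ there is a rule $\lambda_j=\lambda(x_1,\dots,x_j)>0$ such that every word over $[n]$ of length at most $k$ satisfies
\[
\sum_{j\text{ high}}\lambda_j+\sum_{j\text{ low}}\frac1{\lambda_j}\le3\big(n^2\min(n,k)\big)^\gamma .
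\]
\end{lemma}

Call a random word \emph{$\pi$-balanced} if $\min(a_j,b_j)\ge\pi$ at all its positions, almost surely.

\begin{lemma}\label{lem:words}
(a) For every $\delta>0$ and all large $X$, there are $k\le n$ with $n^2k\le X$ and a $\pi$-balanced word over $[n]$, of length at most $k$, with $\pi\,\E|x|\ge X^{\gamma-\delta}$.

(b) For all $r,s\ge0$ there is a $2^{-r}$-balanced word over $[3^{r+s}]$ of length exactly $\binom{r+s}{r}$.
\end{lemma}

\section{Lower Bounds for (Pseudo) Swap Regret}\label{sec:lower}
A balanced word forces an error, and the error can be found on few thresholds.

\begin{proposition}\label{prop:lower}
Fix a closed interval $\cU\subset(0,1)$ of positive length, and let $n$ be large enough in terms of $\cU$. Let $x$ be a $\pi$-balanced word over $[n]$ of length at most $k$. Suppose that $m=\pi\,\E|x|\ge1$ and $T\ge kn^2\log^5n$. Then the marginal weights of every forecaster satisfy the following.
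\begin{enumerate}[label=(\alph*)]
\item For some outcome sequence, $\sum_p|B_p|\ge nm$.
\item For some outcome sequence and some set $A\subset\cU$, which is a union of at most $\lceil m\rceil$ intervals of length at most $1/n$, we have $\int_AS(\theta)\,d\theta\ge m/\log^5n$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:lower}. Each letter becomes an epoch of about $n^2$ coin flips, which moves the nearby biases by about $n$. Because the letters are distinct, large counts can hide only a small part of this movement. A positive bias created at a low position is never undone in expectation, and neither is a negative bias created at a high position.

\begin{theorem}\label{thm:lower}
Let $\ell$ be regular. For every forecaster there is an outcome sequence on which both $\E[\sreg^\ell]$ and $\E[\psreg^\ell]$ are at least $T^{\gamma-o(1)}$.
\end{theorem}
\begin{proof}
Choose $\cU$ on which $|\ell''|$ is bounded away from zero. Apply Proposition~\ref{prop:lower}(b) to the word from Lemma~\ref{lem:words}(a) with $X=T/\log^5T$, noting that $n\ge m\to\infty$. Then apply Lemma~\ref{lem:profile} and let $\delta\to0$.
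\end{proof}

To bound $\gamma$ from above we use the following result of \citet{noarov26}: there is a forecaster, supported on at most two forecasts per round, with $\E[\Cal_1]\le T^{200/329+o(1)}$ against every adversary.

\begin{corollary}\label{cor:gamma}
$\frac16\le\gamma\le\frac{200}{329}-\frac13<0.2746$.
\end{corollary}
\begin{proof}
Take the word from Lemma~\ref{lem:words}(a) and $T=\lceil kn^2\log^5n\rceil$. Since $k\le n$, we have $n\ge(n^2k)^{1/3}$. By Proposition~\ref{prop:lower}(a), every forecaster has $\E[\Cal_1]\ge nm\ge T^{1/3+\gamma-\delta-o(1)}$ on some sequence. Let $X\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Achieving Optimal KL-Calibration}\label{sec:upper}
We state the upper bound for a known distribution first. It improves when the means are confined to a small set, which Section~\ref{sec:impossible} will exploit.

\begin{proposition}\label{prop:upper}
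Fix a distribution on outcome sequences and a set $\cQ\subseteq[0,1]$. Let $Z=T$. If $\cQ\subset[1/4,3/4]$ is a union of $m\ge1$ intervals of length $\tau$, one may instead take $Z=m^3+m^2\tau^2T$. There is a forecaster for the rounds with $q_t\in\cQ$ whose realized errors on these rounds satisfy
\[
\E[\kcal]\le Z^\gamma\,T^{o(1)},\qquad \E\Big[\sup_\theta S(\theta)\Big]\le T^{1/2+o(1)} .
\]
Its forecasts lie in a finite subset of $(0,1)$. This subset and the $o(1)$ terms depend only on $T$.
\end{proposition}

The full proof is in Appendix~\ref{app:upper}. It has three steps.

\paragraph{Step I} We treat each range $q_t\in(v,2v]$ separately. At resolution $h$, a drift of $h$ per round overtakes the noise after about $M=v/h^2$ rounds. We show that a $T^{-o(1)}$ fraction of any predictable set of rounds can be arranged into consecutive blocks, each of about $N$ rounds with nearly equal means. It suffices to forecast such a fraction and then repeat on the remaining rounds.

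\paragraph{Step II} Forecasting a block at distance $h$ to one side of its mean creates an error of about $u=N/M$ with a chosen sign. It also risks an error of about $1/u$ with the other sign. This is the trade-off of Lemma~\ref{lem:weights}. If the weight $\lambda$ of a block is larger than about $u$, or smaller than about $1/u$, one of the two sides is affordable. Otherwise the noise is affordable with either sign, and we pass to a finer resolution.

\paragraph{Step III} A forecast that is used only a few times has a large error even if its bias is small. We prevent this, on average, by postponing its first use for a random number of rounds. Later rounds are sampled at random to drive the biases back to zero. A bias then remains only at the high and low positions of a word.

\begin{theorem}\label{thm:upper}
There is a forecaster such that, for every outcome sequence,
\[
\E[\kcal]\le T^{\gamma+o(1)}\qquad\text{and}\qquad \E\Big[\sup_{\ell\in\cL}\sreg^\ell\Big]\le T^{1/2+o(1)} .
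\]
\end{theorem}
\begin{proof}
Apply the minimax theorem to the payoff $T^{-\gamma}\kcal+T^{-1/2}\sup_\theta S(\theta)$. Then use Proposition~\ref{prop:upper} with $\cQ=[0,1]$, and \eqref{eq:profile}.
\end{proof}

\begin{corollary}\label{cor:simultaneous}
Every regular loss has $V_T(\ell)=T^{\gamma+o(1)}$, and every kinked loss has $V_T(\ell)=T^{1/2+o(1)}$. The forecaster of Theorem~\ref{thm:upper} attains all these rates simultaneously. The minimax values of $\pcal_2$, $\Cal_2$, $\pkcal$ and $\kcal$ are all $T^{\gamma+o(1)}$.
\end{corollary}
\begin{proof}
For a regular loss, Lemma~\ref{lem:profile} and \eqref{eq:profile} give $\sreg^\ell=\cO(\kcal)$, and Theorem~\ref{thm:lower} gives the matching lower bound. Sampling from the marginal weights of our forecaster gives the upper bounds for the pseudo errors.

If $\ell$ has a kink at $\theta$, draw the outcomes independently with mean $\theta$, and let $\bar y$ be their average. Every forecaster has expected loss at least $T\ell(\theta)$, while the best constant has loss $T\ell(\bar y)$. For some $g$ and some $c>0$ we have $\ell(\bar y)\le\ell(\theta)+g(\bar y-\theta)-c|\bar y-\theta|$. So the expected regret is $\Omega(\sqrt T)$.
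\end{proof}

\section{No Forecaster Is Optimal for All Proper Losses}\label{sec:impossible}
\begin{theorem}\label{thm:impossible}
Fix any forecaster for each horizon $T$. There is a single loss $\ell\in\cL$, with a continuously differentiable and strictly concave univariate form, such that for infinitely many $T$,
\[
\max_{y\in\{0,1\}^T}\E[\sreg^\ell]\ \ge\ T^{1/160}\,V_T(\ell).
\]
\end{theorem}

\begin{proof}
\textbf{Step I: a bad set of thresholds.} Let $r$ be large, and take the word from Lemma~\ref{lem:words}(b) with $s=6r$. Put
\[
n=3^{7r},\qquad k=\binom{7r}{r},\qquad m=2^{-r}k,\qquad T=\lceil kn^2\log^5n\rceil,\qquad \kappa=2^{r/6}.
\]
By Stirling's formula $k=2^{(\alpha+o(1))r}$, where $\alpha=\log_2(7^7/6^6)\in(4.14,4.15)$. Since $\alpha+14\log_23<26.34$, we have $\kappa\ge T^{1/159}$ for large $r$.

Proposition~\ref{prop:lower}(b) with $\cU=[1/3,2/3]$ gives a set $A$ and an outcome sequence. Let $\mu_A$ have density $n/\lceil m\rceil$ on $A$, so its mass is at most $1$. On that sequence, the given forecaster has
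\begin{equation}\label{eq:bad}
\E\int S\,d\mu_A\ge\frac{n}{2\log^5n}.
\end{equation}

\textbf{Step II: a forecaster that knows $A$.} We claim that some forecaster with $\cZ\subset(0,1)$ satisfies, on every outcome sequence,
\begin{equation}\label{eq:good}
\E\Big[\int S\,d\mu_A+\Cal_2\Big]\le\frac n\kappa\,T^{o(1)} .
\end{equation}
By the minimax theorem we may assume that the distribution of the outcomes is known. Divide $[0,1]$ into cells of width $\tau=1/\lceil n/\kappa\rceil$. Let $\cQ$ be the union of the cells within distance $\tau$ of $A$. It consists of $\cO(m)$ cells and lies in $[1/4,3/4]$.

On rounds with $q_t\in\cQ$, use Proposition~\ref{prop:upper}. Since $m\le k$, we have $Z\le m^2\kappa^2k\,T^{o(1)}=2^{(3\alpha-5/3+o(1))r}$. By Corollary~\ref{cor:gamma},
\[
\gamma\,(3\alpha-5/3)<0.275\cdot10.79<2.97<\alpha-7/6 .
\]
Hence $Z^\gamma\le m/\kappa$ for large $r$, and these rounds have $\E[\Cal_2]\le\E[\kcal]\le(m/\kappa)T^{o(1)}$. The density of $\mu_A$ is at most $n/m$, so their contribution to \eqref{eq:good} is at most $(n/\kappa)T^{o(1)}$.

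On the other rounds, forecast the midpoint of the cell containing $q_t$. Let $\theta\in A$. By Lemma~\ref{lem:drift}, a cell at distance $d$ from $\theta$ contributes at most $1/d$ to $\E[S(\theta)]$. All these cells are at distance at least $\tau$, so together they contribute $\cO(\tau^{-1}\log T)$. Next, apply Azuma's inequality with a union bound over cells and counts. With probability $1-1/T$, every midpoint $p$ has $|B_p|\le\tau n_p+C\sqrt{n_p\log T}$. So these rounds have $\E[\Cal_2]=\cO(T\tau^2+\tau^{-1}\log T)$. Finally $T\tau^2\le k\kappa^2T^{o(1)}\le n/\kappa$, which proves \eqref{eq:good}.

\textbf{Step III: one loss for infinitely many horizons.} Let $T_i$ and $\mu_i$ be the horizon and the measure obtained for $r=i!$. For a large $i_0$, define
\[
\mu=\tfrac12\,d\theta+\sum_{i>i_0}c_i\mu_i,\qquad c_i=\frac{2^{-i}}{T_{i-1}},\qquad
\ell(p,y)=\int_0^p(\theta-y)\,d\mu(\theta).
\]
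The measure $\mu$ has a positive density and mass at most $1$. So $\ell\in\cL$, its univariate form is continuously differentiable and strictly concave, and $\mu_\ell=\mu$.

Consider $T=T_i$. Both $T_{i-1}$ and $1/c_i$ are $T^{o(1)}$. By \eqref{eq:bad} and Lemma~\ref{lem:profile}, the given forecaster has $\E[\sreg^\ell]\ge nT^{-o(1)}$ on some sequence.

Now consider the forecaster from Step II. The terms of $\mu$ before index $i$ have total density at most $1+T_{i-1}$, so they cost at most $T^{o(1)}\Cal_2$. The terms after index $i$ have total mass at most $1/T$, so they cost at most $1$. By \eqref{eq:good}, $V_T(\ell)\le(n/\kappa)T^{o(1)}$. The ratio of the two bounds is at least $T^{1/159-o(1)}$, which exceeds $T^{1/160}$ for large $i$.
\end{proof}

\begin{remark}
Only the value $1/160$ relies on the numerical bound of \citet{noarov26}. The bound $\cO(T^{2/3-\varepsilon})$ of \citet{ddfgko25} already gives $\gamma<1/3$ through the proof of Corollary~\ref{cor:gamma}. Step II needs $(m^2\kappa^2k)^\gamma\le m/\kappa$, that is, $\kappa^{1+2\gamma}\le2^{-(1-2\gamma)r}k^{1-3\gamma}$. For any $\gamma<1/3$ this holds when $s$ is a large enough constant multiple of $r$, and the gap is again a positive power of $T$.
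\end{remark}

\section{Conclusion and Future Directions}
One forecaster attains the optimal swap regret exponent for all regular and all kinked losses, but none does so for all proper losses. Three questions remain. (1) What is the value of $\gamma$? (2) Does Theorem~\ref{thm:upper} hold with an efficient forecaster, or against adaptive adversaries? An adaptive adversary sees when a new forecast value is first used, so the exponent of the realized error may differ. (3) What is the largest exponent that can replace $1/160$ in Theorem~\ref{thm:impossible}?

\appendix
\section{Deferred proofs in Section \ref{sec:game}}\label{app:game}
\subsection{Proof of Lemma \ref{lem:weights}}
\begin{proof}
The left side is convex in the rule $\lambda$. For a fixed random word its expectation is $\E\sum_j(b_j\lambda_j+a_j/\lambda_j)$. The infimum of this over rules is $2\,\E\sum_j\sqrt{a_jb_j}$. Distributions on words form a compact simplex, so Sion's minimax theorem shows that the infimum over rules of the maximum over words is $2H(n,k)$. Hence some rule achieves $3H(n,k)$. Finally, $H(n,k)=H(n,\min(n,k))\le(n^2\min(n,k))^\gamma$.
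\end{proof}

\subsection{Proof of Lemma \ref{lem:words}}
\begin{proof}
(a) For nonempty random words $x$ and $x'$, form $x\otimes x'$ as follows. Replace each letter $x_j$ by the pairs $(x_j,x'_1),(x_j,x'_2),\dots$, using an independent copy of $x'$ for each $j$. Order the pairs lexicographically. A position is low exactly when its outer and inner positions are both low, and likewise for high. By independence, each of the two conditional probabilities is the product of the outer and the inner one. So $\E\sum_j\sqrt{a_jb_j}$ is multiplicative.

Choose $k_0\le n_0$ with $n_0\ge2$ and $H_0=H(n_0,k_0)\ge(n_0^2k_0)^{\gamma-\delta/2}$, and a nonempty random word attaining $H_0$. Let $x$ be its $d$-th power. The pair $(a_j,b_j)$ takes at most $(d+1)^C$ values in $x$, with $C$ independent of $d$. So some value $(a,b)$ is taken at an expected number $\nu$ of positions, where $\nu\sqrt{ab}\ge H_0^d/(d+1)^C$.

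Let $\bar x$ be $x$ with the alphabet reversed. In $x\otimes\bar x$, keep only the positions with outer value $(a,b)$ and inner value $(b,a)$. Their expected number is $\nu^2$, and both of their conditional probabilities equal $\pi=ab$. Whether a position is kept is determined by the prefix ending there. Deleting letters leaves low positions low and high positions high. By the tower rule, the kept word is therefore $\pi$-balanced.

Its alphabet has size $n_0^{2d}$, its length is at most $k_0^{2d}$, and $\pi\nu^2\ge H_0^{2d}/(d+1)^{2C}$. Take the largest $d$ with $(n_0^2k_0)^{2d}\le X$.

(b) If $r=0$ or $s=0$, use a single letter. Otherwise, play the word for $(r-1,s)$ in the middle third of the alphabet. Then toss a fair coin and play the word for $(r,s-1)$ in the left or the right third. The length and the balance follow by induction.
\end{proof}

\section{Deferred proofs in Section \ref{sec:lower}}\label{app:lower}
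\subsection{Proof of Proposition \ref{prop:lower}}
\begin{proof}
Constants may depend on $\cU$. Write $\cU=[z_0-u,z_0+2u]$ and put
\[
h=\frac u{2n+2},\qquad z_i=z_0+ih,\qquad \Lambda=\log n,\qquad N=\lceil\Lambda^4/h^2\rceil,\qquad \eta=h/\Lambda^4 .
\]
Draw the word $x$ and let $K=|x|$. Epoch $j\le K$ consists of $N$ independent outcomes with mean $q^{(j)}=z_{2x_j}$. For large $n$ we have $KN\le T$. An independent fair coin selects $z_0$ or $z_{2n+2}$ as the mean of all remaining outcomes.

The \emph{cells} are the $\cO(n)$ nonempty sets $I=[z_i,z_{i+1})\cap[0,1]$. At any time, let $B_I$ and $n_I$ be the sums of $B_p$ and $n_p$ over $p\in I$, and let
\[
\psi_I^\pm=(\pm B_I-\eta n_I-1/h)_+,\qquad \psi_I=\psi_I^++\psi_I^- .
\]
We first show that at time $T$,
\begin{equation}\label{eq:psi}
\E\sum_I\psi_I\ge2m/h .
\end{equation}
Let $\Delta_j$ denote the change during epoch $j$. Set $\omega_{jI}=1/r$ if $I$ is the $r$-th cell on either side of $q^{(j)}$. Call $I$ \emph{adjacent} if $r=1$ and \emph{distant} otherwise. Then $\sum_I\omega_{jI}=\cO(\Lambda)$. Because the letters are distinct, also $\sum_j\omega_{jI}=\cO(\Lambda)$. In Steps I--III we condition on the word and the coin.

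\textbf{Step I: each epoch moves the biases.} Fix $j$, write $q=q^{(j)}$, and let $Y=\E\sum_I\omega_{jI}|\Delta_jB_I|$. Sums over $t$ run over epoch $j$. The sign of $q-p$ does not change within a cell, so
\[
\E|\Delta_jB_I|\ge\E\sum_t\sum_{p\in I}w_t(p)|q-p| .
\]
In a distant cell $\omega_{jI}|q-p|\ge h/2$. Hence the distant cells receive expected total weight at most $2Y/h$. Now
\[
\sum_t(y_t-q)=\sum_{I\text{ adjacent}}\Delta_jB_I+\sum_t\sum_{p\text{ adjacent}}w_t(p)(p-q)+\sum_t\sum_{p\text{ distant}}w_t(p)(y_t-q).
\]
Each of the first two terms has expected absolute value at most $Y$. The third is a martingale with variance at most $2Y/h$. The left side has expected absolute value $\Omega(\sqrt N)$. So $2Y+\sqrt{2Y/h}=\Omega(\sqrt N)$, which gives $Y=\Omega(\Lambda^2/h)$.

\textbf{Step II: the potentials see most of the movement.} Let $\bar n_I$ be the value of $n_I$ after epoch $K$, so that $\sum_I\bar n_I=KN$. Until then, $B_I$ differs from $\psi_I^+-\psi_I^-$ by at most $\eta\bar n_I+1/h$. Therefore
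\[
\sum_{j,I}\omega_{jI}|\Delta_jB_I|\le\sum_{j,I,\pm}|\Delta_j\psi_I^\pm|+\cO(\Lambda)\,(\eta KN+K/h).
\]
The last term is $\cO(K\Lambda/h)$. The potentials are nonnegative and start at zero, so their increases make up at least half of their variation. By Step I,
\begin{equation}\label{eq:increase}
\E\sum_{j,I,\pm}(\Delta_j\psi_I^\pm)_+=\Omega(K\Lambda^2/h).
\end{equation}

\textbf{Step III: distant cells move with the drift.} Let $I$ lie at distance $d\ge h$ to the left of $q^{(j)}$. Since $\eta\le d/2$, Lemma~\ref{lem:drift} applies to $\Delta_j(B_I\pm\eta n_I)$. It gives $\E(\Delta_j\psi_I^+)_-\le1/d$ and $\E(\Delta_j\psi_I^-)_+\le1/d$. Moreover, $\psi_I^+$ is a submartingale whenever the mean is at least $h$ to the right of $I$. Symmetric statements hold for cells on the right. Define
\[
g_j^+=\E\Big[\sum_{I\text{ adjacent}}\psi_I^+(\text{end of epoch }j)+\sum_{I\text{ distant, left of }q^{(j)}}\Delta_j\psi_I^+\Big]\ge0,
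\]
and define $g_j^-$ symmetrically. Both depend only on $x_1,\dots,x_j$. The terms $1/d$ sum to $\cO(\Lambda/h)$ in each epoch. So \eqref{eq:increase} gives $\sum_j(g_j^++g_j^-)=\Omega(K\Lambda^2/h)$.

\textbf{Step IV: gains at records survive.} Condition on the word and on the coin selecting $z_{2n+2}$. For a cell $I$, let $j$ be the first low position with $\sup I\le q^{(j)}+h$, if there is one. The cell does not appear in $g^+$ for earlier low positions. After epoch $j$, every mean is at least $q^{(j)}+2h$. So from then on $\psi_I^+$ is a submartingale, and $I$ is distant and on the left in every epoch.

The final expectation of $\psi_I^+$ is therefore at least its expectation at the end of epoch $j$, plus its expected increments at the later low positions. Its value at the end of epoch $j$ is at least $\Delta_j\psi_I^+$. Summing over $I$ gives $\E\sum_I\psi_I^+\ge\sum_{j\text{ low}}g_j^+$ at time $T$.

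Averaging over the coin and the word, we obtain $\E\sum_I\psi_I^+\ge\frac12\E\sum_ja_jg_j^+\ge\frac\pi2\E\sum_jg_j^+$. The same holds with minus signs. Thus $\E\sum_I\psi_I=\Omega(m\Lambda^2/h)$, which proves \eqref{eq:psi}. Part (a) follows because $\psi_I\le\sum_{p\in I}|B_p|$ and $1/h\ge n$.

\textbf{Step V: the set $A$.} Let $I^*$ be the $\eta$-neighborhood of $I$. Call $I$ \emph{inner} if $I^*\subset\cU$, and \emph{outer} otherwise.

Suppose first that the outer cells on one side, say the left, receive expected weight at least $m/(2h)$. Take $A=[z_0-u/2-h,\,z_0-u/2]$, which lies to their right. All means are at least $z_0$, so $\E[S(\theta)]\ge um/(4h)$ for $\theta\in A$. Hence $\int_AS\ge um/4$ for some outcome sequence, and (b) holds.

Otherwise, \eqref{eq:psi} and $\psi_I\le n_I$ give an outcome sequence with $\sum_{I\text{ inner}}\psi_I\ge m/h$. On $[p,p+\eta]$ we have $S_p\ge B_p-\eta n_p$, and on $[p-\eta,p]$ we have $S_p\ge-B_p-\eta n_p$. So every inner cell with $\psi_I>0$ satisfies
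\[
\int_{I^*}\sum_{p\in I}S_p(\theta)\,d\theta\ge\eta\,(\psi_I+1/h).
\]
Select all such cells, or $\lceil m\rceil$ of them if there are more. Let $A$ be the union of their neighborhoods. In either case $\int_AS\ge\eta m/h=m/\Lambda^4$.
\end{proof}

\section{Deferred proofs in Section \ref{sec:upper}}\label{app:upper}
This appendix proves Proposition~\ref{prop:upper}. Fix $\varepsilon\in(0,1/10)$. For all $T\ge T_0(\varepsilon)$ we prove the bounds with $T^{8\varepsilon}$ in place of $T^{o(1)}$. Letting $\varepsilon$ decrease slowly with $T$ then gives the proposition. Put
\[
L=\lceil T^\varepsilon\rceil,\qquad R=\lceil T^{\varepsilon^2}\rceil,\qquad D=\lceil\exp(\log^{2/3}T)\rceil .
\]
The letter $\xi$ denotes a factor that depends only on $T$ and $\varepsilon$ and is $T^{o(1)}$ for fixed $\varepsilon$. Its value may change from line to line.

\subsection{Cells, classes and streams}
We treat the rounds with $q_t\le1/2$. The others are treated in the same way, with the two outcomes exchanged.

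Suppose a forecast $p\in[1/(2T),3/4]$ is used on $n$ rounds containing $Y$ ones. Its KL error is at most its total log loss, so
\begin{equation}\label{eq:small}
n\,\KL(\rho_p,p)\le Y\log(2T)+4np,\qquad \sup_\theta S_p(\theta)=|B_p|\le Y+np .
\end{equation}
On rounds with $q_t\le2/T$ we forecast $1/T$. By \eqref{eq:small}, this costs $\cO(\log T)$ in expectation. Every other $q_t$ lies in a range $(v,2v]$, where $v\in[1/T,1/4]$ is a power of two.

For $i\ge1$, divide $(v,2v]$ into $L^i$ \emph{cells of level $i$}, of width $h_i=vL^{-i}$, and put $M_i=v/h_i^2=L^{2i}/v$. We use the levels up to the first one with $M_i>T$. There are at most $1/\varepsilon$ levels, and all have $M_i\le L^2T$.

Two rounds with means in $\cQ$ are in the same \emph{class} if they have the same $v$ and, at each level, the indices of their cells agree modulo $R$. There are at most $\xi T^\varepsilon$ classes, and each has its own forecaster. From now on we fix a class, and consider only its rounds and the cells whose indices have its residues.

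Let $n$ be the number of level-$i$ cells that meet $\cQ$. Then
\begin{equation}\label{eq:board}
n^2\min(n,T/M_i)\le CZ .
\end{equation}
For $Z=T$ this follows from $n\le L^i$. For the other choice of $Z$ we have $v\ge1/8$ and $n\le3m\max(1,\tau/h_i)$. If $h_i\ge\tau$ then $n^3\le27m^3$. Otherwise $n^2T/M_i\le72m^2\tau^2T$. We write $G=3(CZ)^\gamma$, with the constant from \eqref{eq:board}.

A \emph{stream} is a random set of rounds for which the membership of $t$ is determined by $y_1,\dots,y_{t-1}$. For a cell $I$ and a time interval $J$, let $\rt_I(J)$ and $\lt_I(J)$ count the rounds of the class in $J$ whose means lie to the right and to the left of $I$.

Suppose $I$ contains a round of a stream $\cS$, and let $J$ be the time after the last such round. We say that $I$ is \emph{$N$-exposed on the right} for $\cS$ if $\rt_I(J)<N$, and similarly on the left. It is \emph{$N$-exposed} if either holds. Passing to a substream creates no new exposed cells.

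\subsection{Blocks}
Fix a level and a stream $\cS$. An \emph{$N$-system} is a random list of subsets of $\cS$, called blocks, with the following properties.
\begin{itemize}[leftmargin=*]
\item Each block ends before the next begins, and consists of between $N$ and $2N$ rounds from one cell. Its \emph{load} is the set of its rounds from the $N$-th on.
\item Whether $t$ belongs to a load, and if so the index of its block, is determined by $y_1,\dots,y_{t-1}$.
\end{itemize}
Two blocks in the same cell belong to the same \emph{right group} if no block between them lies in a cell to the right. Left groups are defined symmetrically. A block is \emph{good} if it is among the first $D^2$ blocks of both its groups. The loads of the good blocks form a stream.

\begin{lemma}\label{lem:blocks}
Let $W=\E|\cS|>0$. For some $N\le T$ there is an $N$-system whose good loads have expected total size at least $W/\xi$. For every cell $I$ and time interval $J$, the good loads have at most
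\begin{equation}\label{eq:queue}
2D^2\big(N+\min(\lt_I(J),\rt_I(J))\big)
\end{equation}
rounds in $I$ during $J$.
\end{lemma}
\begin{proof}
We first check \eqref{eq:queue}, which holds for any system. Suppose the rounds in question come from $g$ right groups. There are at most $2ND^2g$ of them. Between any two consecutive groups lies a whole block to the right of $I$, so $\rt_I(J)\ge(g-1)N$. The argument for left groups is the same.

Start with the $1$-system in which each round is a block. Suppose we have an $N$-system with $N=D^s$ and expected total load at least $16^{-s}W$. Then $N\le T$, so $s\le\log^{1/3}T$ and $16^{s+1}\le D/2$. If the good blocks carry at least half of the expected load, we are done.

Otherwise, by symmetry, at least a quarter of it is carried by blocks that come after the first $D^2$ of their right group. Call these blocks late. At most $|\cS|/(D^2N)$ right groups contain a late block. No two right groups alternate in the pattern $abab$, since a right group cannot be interrupted by another group from its own cell or from a cell to its right. A sequence on $g$ symbols without this pattern has at most $2g$ maximal runs \citep{ds65}. So the loads of the late blocks form at most $2|\cS|/(D^2N)$ maximal runs of rounds in a common cell.

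Cut each run into consecutive pieces of $2DN$ rounds, and discard the last piece if it has fewer than $DN$ rounds. The pieces form a $DN$-system. A run of $r$ rounds gives load at least $r/2-DN$. The expected total load is therefore at least
\[
16^{-s}W/8-2W/D\ge16^{-s-1}W .
\]
Since $N\le T$ at every stage, the process stops, and it does so with $16^s\le\xi$.
\end{proof}

\subsection{Choosing a level and a side}
\begin{lemma}\label{lem:plan}
Let $\cS$ be a stream with $W=\E|\cS|\ge1/v$. There are a substream $\cF$, a level with parameters $h$ and $M$, a side (left or right), and a number $N\ge M$ with $hN\le L^3\sqrt T$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\E|\cF|\ge W/\xi$.
\item For every cell $I$ and time interval $J$, the number of rounds of $\cF$ in $I$ during $J$ is at most \eqref{eq:queue}.
\item Let $f_I$ be the number of rounds of $\cF$ in $I$, and, with exposure taken for $\cF$, let
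\[
e_I=\frac1v+M\,\ind{I\text{ is $M$-exposed}}+\frac{N^2}M\,\ind{I\text{ is $N$-exposed on the chosen side}} .
\]
Then $\E\sum_{I:f_I\ge1}e_I/f_I\le\xi L^6G$.
\end{enumerate}
\end{lemma}
\begin{proof}
We descend through the levels. On reaching level $i$ we have a substream $\cS_i$ with $\E|\cS_i|\ge W/\xi$ and a number $\nu_i\ge M_i$ such that:
\begin{enumerate}[label=(I\arabic*)]
\item the expected number of level-$i$ cells containing a round of $\cS_i$ is at most $L^3W/\nu_i$;
\item the number of level-$i$ cells that are $M_i$-exposed for $\cS_i$ is always at most $L^3G\nu_i/M_i$.
\end{enumerate}
At level $1$ there are at most $L$ cells, so $\cS_1=\cS$ and $\nu_1=M_1$ will do. Each level loses a factor $\xi$ in expected size. There are at most $1/\varepsilon$ levels, so the total loss is again a factor $\xi$.

At level $i$, apply Lemma~\ref{lem:blocks} to $\cS_i$ to get an $N_0$-system. If $N_0\le M_i$, stop. In this case let $\cF_0$ be the good loads, take $N=M_i$ and $\nu=\nu_i$, and choose either side.

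Suppose now that $u=N_0/M_i>1$. A block has \emph{rank} $r$ if it is the $r$-th block in its cell. For each $r$, the cells of the blocks of rank $r$ form a word of length at most $T/M_i$. Apply Lemma~\ref{lem:weights} to each of these words. By \eqref{eq:board}, its bound is at most $G$. Every block receives a weight $\lambda$, which is known when its load begins.

Choose a power of two $j$ such that the good blocks with rank in $[j,2j)$ carry an $\Omega(1/\log T)$ fraction of the expected good load. A cell containing such a block has at least $jN_0$ rounds of $\cS$. The expected number of these cells is therefore at most $W/(jN_0)$.

Sort these blocks into three kinds. A block is of the \emph{right} kind if $\lambda\ge u/L^2$. Otherwise it is of the \emph{left} kind if $1/\lambda\ge u/L^2$, and of the \emph{middle} kind if neither inequality holds. There is one exception: if $u>L^2$ and $N_0^2>TM_i$, all of them are of the middle kind. Keep a kind that carries at least a third of their expected load, and let $\cS'$ be the stream of its loads. Note that a block with no later block to its right is high in its word, and symmetrically.

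\emph{The right or left kind is kept.} Say it is the right kind. Stop, choose the right side, and put $\cF_0=\cS'$, $N=N_0$ and $\nu=\max(\nu_i,jN_0)$. If a cell is $N$-exposed on the right, its last kept block has no later block to its right, and so is high. There are $j$ words, so at most $jGL^2/u$ cells are exposed in this way. Their terms $N^2/M_i=uN_0$ sum to at most $L^2G\nu$.

\emph{The middle kind is kept.} Then $u>L^2$, so $M_{i+1}<N_0\le T$ and level $i+1$ exists. Put $\cS_{i+1}=\cS'$ and $\nu_{i+1}=jN_0$. Each cell has $L$ subcells, so (I1) holds.

If a cell of level $i+1$ is $M_{i+1}$-exposed, the block containing its last round of $\cS'$ is high or low. Outside the exceptional case, a kept block has $\min(\lambda,1/\lambda)>L^2/u$, so at most $jGu/L^2$ kept blocks are high or low. In the exceptional case there are at most $T/N_0<u$ blocks in all. In both cases at most $LjGu=L^3G\nu_{i+1}/M_{i+1}$ cells are exposed. This is (I2), and we continue to level $i+1$.

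\emph{After stopping.} We have $N\le\max(L^2M,\sqrt{TM})$. Since $hM\le\sqrt M\le L\sqrt T$ and $h\sqrt{TM}\le\sqrt T$, it follows that $hN\le L^3\sqrt T$. The expected number $K$ of cells containing a round of $\cF_0$ is at most $L^3W/\nu$. There are at most $L^i$ cells, and $L^i/v\le M\le\nu$. Together with (I2) and the bound above on exposed cells, this shows that $\sum_Ie_I\le3L^3G\nu$ always holds for $\cF_0$.

Put $\nu'=\E|\cF_0|/(2K)\ge\nu/(\xi L^3)$. Draw $U$ uniformly from $\{0,\dots,\lceil\nu'\rceil-1\}$. Form $\cF$ by deleting the first $U$ rounds of $\cF_0$ in every cell. For every value of $U$ this removes at most half of the expected size, so (a) holds. Part (b) is inherited from Lemma~\ref{lem:blocks}.

Fix an outcome sequence and a cell. The positive values of $f_I$ are distinct for distinct $U$. So the average of $\ind{f_I\ge1}/f_I$ over $U$ is at most $(1+\log T)/\nu'$. The deletion does not increase $e_I$. Hence (c) holds on average over $U$, and we fix a value of $U$ for which it holds.
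\end{proof}

\subsection{The forecaster}
Call the output of Lemma~\ref{lem:plan} a \emph{plan}. Apply the lemma to the whole class, remove $\cF$, and repeat until the remaining stream has expected size less than $1/v$. By (a), this produces at most $\xi$ plans.

Each plan has one \emph{account} for each cell $I$ of its level. The account forecasts $p=\sup I+h$ if the side of the plan is right, and $p=\inf I-h$ if it is left. Thus $p\in[v/2,3v]$. The bias $B$ of the account is the sum of $y_t-p$ over the rounds that have used it. In each round $t$ of the class, the forecaster does the following.
\begin{enumerate}
\item It \emph{picks} at most one account at random. An account with $q_t\notin I$ is picked with probability $D^3h/|q_t-p|$. Accounts with $q_t\in I$ are not picked.
\item If the picked account has $|B|>1$ and $B(q_t-p)<0$, the forecaster uses it. This is a \emph{repair}.
\item Otherwise, if $t$ belongs to a plan, it uses that plan's account for the cell of $q_t$. This is a \emph{fill}.
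\item Otherwise it forecasts $v$.
\end{enumerate}
Within a plan, the $r$-th account on either side of the cell of $q_t$ is at distance at least $rRh/2$ from $q_t$. So the probabilities in step 1 sum to at most $\xi/R\le1/2$, and the forecaster is well defined. By \eqref{eq:small}, step 4 costs $\cO(\log T)$ in expectation. All forecasts belong to a finite subset of $(0,1)$ that depends only on $T$ and $\varepsilon$.

\subsection{Proof of Proposition \ref{prop:upper}}
\begin{proof}
Fix an account. By symmetry, assume that its side is right. Let $\zeta_t$ indicate that round $t$ uses the account, and let $n=\sum_t\zeta_t$. With probability at least $1-T^{-3}$, the following hold for all accounts, all time intervals $J$ and all $d>0$:
\begin{align}
\Big|\sum_{t\in J}\zeta_t(y_t-q_t)\Big|&\le\frac d4\sum_{t\in J}\zeta_t+C\Big(1+\frac vd\Big)\log T,\label{eq:noise}\\
\sum_{t\in J:\ q_t>p}\ind{\text{the account is picked at }t}\,|q_t-p|&\ge\tfrac12D^3h\cdot\rt_I(J)-C\log T,\label{eq:picks}\\
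n&\ge f_I/4-C\log T.\label{eq:count}
\end{align}
The analogue of \eqref{eq:picks} on the left holds as well.

For \eqref{eq:noise}, apply Freedman's inequality to the first $r$ uses after each time. Their conditional variances sum to at most $2vr$, so the deviation is $\cO(\sqrt{vr\log T}+\log T)$. Then use the AM--GM inequality. For the other two bounds, condition on the outcomes and apply Chernoff's bound to the independent picks. In \eqref{eq:count} we use that a round of $\cF$ in which nothing is picked is a fill. A union bound completes the claim. The failure event adds $o(1)$ to both expectations, so we assume that all these bounds hold.

\textbf{Negative bias.} Suppose that the final bias satisfies $B<-2$. Let $s$ be the last round in which the bias falls from at least $-1$ to below $-1$. Just before round $s$ it lies in $[-1,0]$, so $s$ is a fill. Let $J=(s,T]$. During $J$, every use is a fill or a repair from the right, and every pick from the right is used. A fill has $q_t-p\in[-2h,-h]$, and a repair has $q_t-p\ge h$.

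Apply \eqref{eq:noise} with $d=h$, then \eqref{eq:picks} and Lemma~\ref{lem:plan}(b). Since $v/h=hM\ge1$, we get
\[
B\ge-3h\cdot2D^2\big(N+\rt_I(J)\big)+\tfrac38D^3h\cdot\rt_I(J)-ChM\log T
\ge\tfrac14D^3h\cdot\rt_I(J)-7D^2hN .
\]
So $|B|\le7D^2hN$ and $\rt_I(J)<N$. As $s\in\cF$, the cell is $N$-exposed on the right.

\textbf{Positive bias.} Suppose that $B>2$, and define $s$ and $J$ symmetrically. Again $s$ is a fill. Every use during $J$ has $q_t-p\le-h$, and every pick from the left is used. Hence
\[
B\le ChM\log T-\tfrac38D^3h\cdot\lt_I(J).
\]
So $B\le ChM\log T$ and $\lt_I(J)<M$. The cell is therefore $M$-exposed.

\textbf{KL-Calibration.} Since $h^2=v/M$, the two cases show that $1+B^2\le\xi v e_I$. If $nv\ge1$, we use $n\,\KL(\rho_p,p)\le B^2/(np(1-p))$. If $nv<1$, we use \eqref{eq:small} with $Y=B+np$. In both cases
\[
n\,\KL(\rho_p,p)\le C\log T\cdot\frac{1+B^2}{1+nv}\le\xi\,\frac{e_I}{f_I},
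\]
where the last step follows from \eqref{eq:count}. An account with $f_I=0$ is never used. By Lemma~\ref{lem:plan}(c), each plan contributes at most $\xi L^6G$ to $\E[\kcal]$.

\textbf{The profile.} Fix $\theta$ and a plan. The $\cO(1)$ accounts within distance $4h$ of $\theta$ contribute at most $|B|\le7D^2hN$ each to $S(\theta)$. An account at distance $d>4h$ contributes at most $(|B|-nd)_+$.

If $|B|>2$, consider the interval $J$ defined above. Each use during $J$ has drift at most $2h$ in the direction of $B$. So \eqref{eq:noise} gives
\[
|B|\le2+(2h+d/4)\,n+C(1+v/d)\log T .
\]
The account therefore contributes $\cO((1+v/d)\log T)$, and this is also true if $|B|\le2$. There are at most $v/h$ accounts, spaced at least $h$ apart. Together they contribute $\cO((v/h)\log^2T)$. Since $v/h\le hN$, the plan contributes at most $\xi L^3\sqrt T$, uniformly in $\theta$.

Summing over the plans and the classes gives
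\[
\E[\kcal]\le\xi T^{7\varepsilon}Z^\gamma,\qquad \E\Big[\sup_\theta S(\theta)\Big]\le\xi T^{1/2+4\varepsilon}. \qedhere
\]
\end{proof}

\end{document}
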